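# A Short Proof of the Default Model Theorem for Nondeterministic Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckers (2025a) showed that a deductively closed record $S$ of experiments, together with any acyclic graph containing the dependencies visible in $S$, determines a nondeterministic causal model whose interventionist possibilities are exactly those in $S$. I give a simpler proof. The original proof defines each equation by intervening on the parents of a variable, and must then use the axioms to convert such interventions into others and back again. I first build a model from the interventions that leave a single variable free, which takes one short induction. The formula in terms of parents is then read off from that model, and no conversion is needed. The argument does not assume that the record is exhaustive, and it shows that the condition on the graph is also necessary.

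**Keywords:** nondeterminism; causal discovery; interventions; default model

## 1. Introduction

Beckers (2025a) bases his definition of actual causation on an idealized account of how a *Nondeterministic Structural Causal Model* (NSCM) is learned. The central result of that account is his Theorem 12, which I call the *default model theorem*. It says that the results of all experiments, together with a suitable graph, fix the equations of a model that reproduces those results and allows for nothing else.

The only earlier proof I know of is the one in the appendix of that paper, which adapts the completeness proof of Beckers (2025b). I show here that most of its axiomatic reasoning can be removed. Two of my ingredients come from the completeness proofs of Halpern (2000): defining an equation by fixing all other variables, and using reversibility in an induction on the number of free variables. Beckers's proof also ends with such an induction. My contribution is to show that this induction, run once as an equivalence, does all the work, because the formula for the equations holds automatically in any model that reproduces the record. I use no result of Beckers (2025a) and no completeness theorem.

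After recalling the models and their logic (Sec. 2), I explain informally where the saving comes from (Sec. 3). I then state the theorem (Sec. 4), along with Beckers's companion result on structural simplifications, which has an equally short proof (Sec. 4.1). The proofs are in the Appendix.

## 2. Nondeterministic Models

The framework is that of Beckers (2025a,b). Fix exogenous variables $\mathcal U$, endogenous variables $\mathcal V$, and a nonempty range $\mathcal R(Y)$ for each variable $Y$. As in his axiomatization, all these sets are finite. A *context* $\vec u$ assigns values to $\mathcal U$, a *state* $\vec v$ assigns values to $\mathcal V$, and a *world* is a pair $\vec w=(\vec u,\vec v)$. Subscripts denote restrictions.

**Definition 1.** A *model* $M$ consists of a directed acyclic graph $\mathcal G$ on $\mathcal U\cup\mathcal V$ and, for each $Y\in\mathcal V$, a function $f_Y$ sending each setting of the parents $Pa_Y$ to a nonempty subset of $\mathcal R(Y)$. For $\vec X\subseteq\mathcal V$, a world $\vec w$ is a *solution* of $M_{\vec X\gets\vec x}$ if $\vec w_{\vec X}=\vec x$ and $\vec w_Y\in f_Y(\vec w_{Pa_Y})$ for all $Y\in\mathcal V-\vec X$.

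### 2.1. Possibility Formulas and Their Logic

A *possibility formula* has the form $\langle\vec X\gets\vec x\rangle\varphi$, where $\varphi$ is a Boolean combination of atoms $Y=y$ with $Y\in\mathcal V$. It is an *outcome formula* if $\varphi$ is a full description $\mathcal V=\vec v$. Truth in a context is given by[^1]

$$(M,\vec u)\models\langle\vec X\gets\vec x\rangle\varphi\quad\text{iff}\quad \vec v\models\varphi\text{ for some solution }(\vec u,\vec v)\text{ of }M_{\vec X\gets\vec x}.\tag{1}$$

The dual of $\langle\vec X\gets\vec x\rangle$ is written $[\vec X\gets\vec x]$.

Derivability refers to the system $AX^{scc}_{non}$ of Beckers (2025b). It is sound: whatever is derivable from formulas true in $(M,\vec u)$ is true in $(M,\vec u)$. This is the routine half of his Theorem 6. The system contains propositional logic, the usual modal rules, and the fact that a variable has only one value, so it proves

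$$\langle\vec X\gets\vec x\rangle\,\mathcal V=\vec v\ \Rightarrow\ \langle\vec X\gets\vec x\rangle\varphi\qquad\text{whenever }\vec v\models\varphi.\tag{2}$$

I need three of its causal axioms, which descend from Galles and Pearl (1998) and Halpern (2000). Here $Y,Y'\notin\vec X$ are distinct and $\vec Z=\mathcal V-(\vec X\cup\{Y,Y'\})$.

- *Weak composition*, D3(a): $\langle\vec X\gets\vec x\rangle(Y=y\land\varphi)$ implies $\langle\vec X\gets\vec x,Y\gets y\rangle\varphi$.
- *Effectiveness*, D4: $[\vec X\gets\vec x]\vec X=\vec x$.
- *Reversibility*, D5: $\langle\vec X\gets\vec x,Y\gets y\rangle(Y'=y'\land\vec Z=\vec z)$ and $\langle\vec X\gets\vec x,Y'\gets y'\rangle(Y=y\land\vec Z=\vec z)$ together imply $\langle\vec X\gets\vec x\rangle(Y=y\land Y'=y'\land\vec Z=\vec z)$.

These are easier to use if an intervention is named by the variables it leaves *free*. For $F\subseteq\mathcal V$, write

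$$o(\vec v,F):=\langle(\mathcal V-F)\gets\vec v_{\mathcal V-F}\rangle\,\mathcal V=\vec v.$$

By (1), an outcome formula that is true in any model has this form. In this notation the axioms say that, for distinct $Y,Y'\in F$,

$$o(\vec v,F)\ \Leftrightarrow\ o(\vec v,F-\{Y\})\land o(\vec v,F-\{Y'\}).\tag{3}$$

Indeed, take $\vec X=\mathcal V-F$. From left to right, (3) is D3(a). From right to left it is D5, whose premises follow by (2) and to whose conclusion D4 adds the conjunct $\vec X=\vec v_{\vec X}$.

## 3. Informal Outline and Comparison

**Example 1.** A switch $X$ controls an unreliable lamp $Y$, which may attract a moth $Z$. There are two ways to learn the equation for $Y$. We can fix its parent $X$ and list the values that $Y$ takes, or we can fix both $X$ and $Z$ and list the values that $Y$ takes.

In a model the two lists plainly agree. For a mere record of experiments, their agreement requires a derivation from the axioms.

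The theorem defines the equations by the first kind of experiment, and so Beckers's proof has to supply such derivations. In one direction it passes to an intervention on all other variables, selects an auxiliary outcome of a further experiment, moves the non-parents to that outcome by an induction, and releases them by reversibility. In the other direction it invokes the argument about non-parents again, and then assembles the variables by another induction with reversibility.

I start from the second kind of experiment. By (3), the record allows an outcome with a set $F$ of free variables exactly when it allows that outcome with each member of $F$ free on its own. This is the same form as the definition of a solution, which imposes one condition for each free variable. So the record already describes a model, and the agreement of the two lists can be checked inside that model.

## 4. Discovering the Default Model

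**Definition 2.** Suppose that for each context $\vec u$ we have a set of *observations*: outcome formulas that are true at $\vec u$ in some fixed ground truth model, at least one for each intervention. Let $S_{\vec u}$ be the set of possibility formulas derivable from them. The family $S=(S_{\vec u})$ is a *record*. A model $M$ *matches* $S$ if, for all contexts $\vec u$ and all possibility formulas $\psi$,

$$\psi\in S_{\vec u}\quad\text{iff}\quad(M,\vec u)\models\psi.$$

Records are Beckers's sets of interventionist statements. His *exhaustivity assumption* says that the ground truth itself matches $S$. I do not assume this.

**Definition 3.** For $Y\in\mathcal V$, let $\vec v[y]$ be $\vec v$ with the value of $Y$ replaced by $y$. The *response set* of $Y$ is

$$r_Y(\vec u,\vec v):=\{y\in\mathcal R(Y): o(\vec v[y],\{Y\})\in S_{\vec u}\}.$$

The graph $\mathcal G_S$ has an edge $C\to Y$, for $C\in\mathcal U\cup\mathcal V$, if $r_Y$ takes different values at two worlds that differ only in $C$.

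Thus $r_Y$ lists the values recorded for $Y$ when everything else is held fixed. It does not depend on the value of $Y$ itself. It is never empty, because the corresponding experiment has an observation.

**Theorem 4 (Default model theorem).** *Let $S$ be a record and $\mathcal G$ an acyclic graph on $\mathcal U\cup\mathcal V$. Some model with graph $\mathcal G$ matches $S$ if and only if $\mathcal G\supseteq\mathcal G_S$. That model is unique. Writing $\vec A=Pa_Y\cap\mathcal V$ and $\vec B=Pa_Y\cap\mathcal U$, its equations are given by*

$$y\in f_Y(\vec a,\vec b)\quad\text{iff}\quad\big(\langle\vec A\gets\vec a\rangle Y=y\big)\in S_{\vec u}\ \text{ for some }\vec u\text{ with }\vec u_{\vec B}=\vec b.\tag{4}$$

The "if" direction, with uniqueness and (4), is Theorem 12 of Beckers (2025a). The model for $\mathcal G=\mathcal G_S$ is his *default model* $M_S$. Under exhaustivity, the "only if" direction shows that $\mathcal G_S$ lies inside the true graph, so it is acyclic and $M_S$ exists.[^2]

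Definition 3 needs a comment, because Beckers introduces $\mathcal G_S$ only informally, as the graph of the direct dependencies that $S$ reveals. I have taken the property on which his proof relies: if $C\to Y$ is absent, then changing the value imposed on $C$, with everything else fixed, does not change the possible values of $Y$. This is Wysocki's notion of a parent, as described in Beckers (2025b, Sec. 5.1), and Barbero's (2023) notion of a non-dummy argument.

By the "only if" direction, this choice loses nothing, since Theorem 4 covers *every* graph for which Beckers's conclusion holds. A narrower reading is suggested by his Definition 7, where one of the two values of $C$ must arise without intervening on $C$. On that reading the theorem would be false.

**Example 2.** Take $\mathcal U=\emptyset$ and binary $X,Y$, with $f_X=\{1\}$, $f_Y(1)=\{1\}$ and $f_Y(0)=\{0,1\}$. Let $S$ be exhaustive. Without intervention the only solution is $X=Y=1$, and no intervention on one variable excludes the value $1$ for the other. The narrower reading therefore finds no edges. But $S$ contains $\langle X\gets0\rangle Y=0$ and omits $\langle X\gets1\rangle Y=0$, so no model without edges matches it. Definition 3 does find the edge $X\to Y$.

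### 4.1. Minimality of Structural Simplifications

Beckers goes on to remove edges from the default model. His result about that operation also follows from looking at one free variable at a time.

**Definition 5.** $M'$ is an *interventional extension* of $M$ if, in each context, every possibility formula true in $M$ is true in $M'$. A model $M_2$ is a *projection* of $M_1$ if its graph is a subgraph of that of $M_1$ and, for each $Y\in\mathcal V$ and each setting $\vec q$ of its parents in $M_2$,

$$f^2_Y(\vec q)=\bigcup\{f^1_Y(\vec p):\vec p\text{ is a setting of its parents in }M_1\text{ that extends }\vec q\}.$$

Beckers's *structural simplifications* are the projections in which no deleted edge $C\to Y$ leaves $C$ an ancestor of $Y$. So the next result contains his Theorem 17.

**Theorem 6.** *Let $M_2$ be a projection of $M_1$, and let $M_3$ have the same graph as $M_2$. Then $M_3$ is an interventional extension of $M_1$ if and only if it is one of $M_2$. In particular, $M_2$ is an interventional extension of $M_1$.*

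## 5. Conclusion

A deductively closed record is determined by the experiments that leave one variable free, in the same way that the solutions of a model are determined by its separate equations. This one fact yields a matching model on every acyclic graph containing $\mathcal G_S$. Beckers's formula for the equations, and with it uniqueness, then follows from the semantics alone.

## Appendix. Proofs

**Theorem 4.** *Some model with acyclic graph $\mathcal G$ matches the record $S$ if and only if $\mathcal G\supseteq\mathcal G_S$. That model is unique, and its equations are given by (4).*

**Proof.** *Existence.* For every world $(\vec u,\vec v)$ and every $F\subseteq\mathcal V$,

$$o(\vec v,F)\in S_{\vec u}\quad\text{iff}\quad \vec v_Y\in r_Y(\vec u,\vec v)\text{ for all }Y\in F.\tag{5}$$

For $F=\emptyset$ both sides hold, since the observed outcome of $\mathcal V\gets\vec v$ can only be $\vec v$. For $|F|=1$ this is the definition of $r_Y$. For larger $F$ it follows by induction from (3), since $F=(F-\{Y\})\cup(F-\{Y'\})$.

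Suppose $\mathcal G\supseteq\mathcal G_S$. Two worlds that agree on $Pa_Y$ can be turned into each other by changing one non-parent at a time, and no such change affects $r_Y$. Hence $f_Y(\vec w_{Pa_Y}):=r_Y(\vec w)$ defines a model $M$ with graph $\mathcal G$. The right side of (5) now says that $(M,\vec u)\models o(\vec v,F)$, so $M$ and $S$ agree on outcome formulas.

They therefore agree on all possibility formulas. A member of $S_{\vec u}$ is derived from outcome formulas in $S_{\vec u}$, so it is true in $(M,\vec u)$ by soundness. A possibility formula true in $(M,\vec u)$ follows, by (1) and (2), from a true outcome formula, so it lies in $S_{\vec u}$.

*Formula (4) and uniqueness.* In any model $M$ with graph $\mathcal G$, and for any $\vec u$ with $\vec u_{\vec B}=\vec b$,

$$y\in f_Y(\vec a,\vec b)\quad\text{iff}\quad(M,\vec u)\models\langle\vec A\gets\vec a\rangle Y=y.$$

Indeed, every solution of $M_{\vec A\gets\vec a}$ in context $\vec u$ gives $Y$ a value in $f_Y(\vec a,\vec b)$. Every such value occurs, because we can solve the equations in a topological order of $\mathcal G$ and choose it when we reach $Y$. If $M$ matches $S$, truth in $(M,\vec u)$ is membership in $S_{\vec u}$. This gives (4), which determines $M$.

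*Necessity.* If a model with graph $\mathcal G$ matches $S$, then (1) and Definition 3 give $r_Y(\vec w)=f_Y(\vec w_{Pa_Y})$. So only parents of $Y$ can affect $r_Y$, that is, $\mathcal G_S\subseteq\mathcal G$. ∎

**Theorem 6.** *If $M_2$ is a projection of $M_1$ and $M_3$ has the graph of $M_2$, then $M_3$ is an interventional extension of $M_1$ if and only if it is one of $M_2$. In particular, $M_2$ is an interventional extension of $M_1$.*

**Proof.** A model $M'$ is an interventional extension of $M$ exactly when $f_Y(\vec w_{Pa_Y})\subseteq f'_Y(\vec w_{Pa'_Y})$ for all $Y$ and $\vec w$. These inclusions suffice because they preserve solutions under every intervention. They are necessary because, in the context of $\vec w$, the two sets are the possible values of $Y$ when $\mathcal V-\{Y\}$ is fixed as in $\vec w$.

Thus $M_3$ extends $M_1$ iff $f^1_Y(\vec p)\subseteq f^3_Y(\vec q)$ for all $Y$ whenever $\vec p$ extends $\vec q$. Taking the union over $\vec p$, this holds iff $f^2_Y(\vec q)\subseteq f^3_Y(\vec q)$ for all $Y$ and $\vec q$, that is, iff $M_3$ extends $M_2$. For the last claim, take $M_3=M_2$. ∎

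[^1]: Officially, one first chooses a solution $\vec w$ of $M$ in context $\vec u$, narrows each $f_Y(\vec w_{Pa_Y})$ to $\{\vec w_Y\}$, and then intervenes. The formula is true if for some choice of $\vec w$ a resulting solution satisfies $\varphi$. This is equivalent to (1) (Beckers, 2025b, Theorem 5), for the following reason. Narrowing creates no solutions. Conversely, given a solution $\vec w'$ of $M_{\vec X\gets\vec x}$ in context $\vec u$, solve $M$ in topological order, choosing $\vec w_Y=\vec w'_Y$ whenever $Y\notin\vec X$ and the two worlds agree on $Pa_Y$. Then $\vec w'$ survives the narrowing at $\vec w$.

[^2]: Beckers also adopts the convention that a deterministic equation depends on each of its parents. A theorem about arbitrary supergraphs of $\mathcal G_S$ has to waive this convention, so Definition 1 omits it. The default model satisfies it automatically.
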